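# Minimax Convergence Rates of Kernel-based On-policy Algorithms for Markov Decision Processes with Unknown Relevant State Coordinates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study discounted Markov decision processes with continuous states and actions whose optimal post-decision value function is $\beta$-Hölder and depends on $k$ unknown coordinates out of $d$. We propose an algorithm that combines kernel smoothing with on-policy simulation along a single trajectory. After $m$ transitions, its expected sup norm error and its policy loss are of order $(\log(md)/m)^{\beta/(2\beta+k)}$, with constants independent of $d$. A matching lower bound shows that this estimation rate is minimax, including the logarithm. Apart from a coverage condition on one policy, nothing is assumed about the dynamics.

## 1 Introduction

We consider the problem of learning the value function of an infinite horizon Markov decision process, uniformly over a continuous, multidimensional state space, from one trajectory. Ma & Powell (2010, theorem 4.1 and corollary 4.1) shows that kernel smoothing around the post-decision state, embedded in on-policy approximate policy iteration, converges in the mean in the sup norm. No rate is stated, and the bounds in the proof balance at $m^{-1/(2d+4)}$ in dimension $d$. That paper closes by asking for methods that resist the curse of dimensionality by learning which dimensions matter, as Goutte & Larsen (2000) does for regression.

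Our objective is to give such a method with the best possible rate. If the optimal value function $V^*$ is $\beta$-Hölder and depends on $k$ unknown coordinates, we prove that

$$\inf_{\text{algorithms}}\ \sup_{\text{problems}}\ \mathbb E\|\hat V-V^*\|_\infty\ \asymp\ \Big(\frac{\log (md)}{m}\Big)^{\beta/(2\beta+k)}$$

for every $\beta>0$ and every discount factor, with constants independent of $d$. This is the rate of sparse nonparametric regression. The case $k=d$ imposes no sparsity. Only $V^*$ is assumed to be smooth or sparse. The other coordinates may drive transitions and contributions, and the value functions of other policies may be discontinuous in all $d$ variables.

Several papers have sharpened the consistency results of Ormoneit & Sen (2002) and Ma & Powell (2010). Shah & Xie (2018) gives finite sample bounds for nearest neighbor Q-learning. Zhao & Lai (2023) reaches the optimal Lipschitz rate $m^{-1/(d+2)}$, up to a logarithm, with finitely many actions. Chen & Qi (2022) obtains the sup norm rate of Stone (1982) for policy evaluation. Maran et al. (2024) obtains the optimal exponent for control with a simulator and smooth Bellman operators. All these exponents contain the full dimension. Hao et al. (2021) pays only logarithmically for irrelevant features, but assumes sparse linear dynamics.

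Choosing coordinates is a case of selecting a state abstraction (Jiang et al. (2015)). Modi et al. (2020) shows that, without coverage, a cost logarithmic in the number of abstractions is impossible in general. The closest method to ours is that of Xie & Jiang (2021), which adapts the pairwise tournaments of Devroye & Lugosi (2001) and attains a logarithmic cost. It requires finitely many actions and transition probabilities bounded by a multiple of the sampling distribution, and its rate is $m^{-1/4}$. Density ratio bounds of this kind typically fail for greedy policies with continuous actions (Haußmann et al. (2026)).

The difficulty can be seen on a grid with $q$ intervals per coordinate. Bellman residuals are only guaranteed to separate two functions where their difference is nearly maximal, an effect exploited in Zanette (2021). For functions of different coordinates, that region can have volume $q^{-2k}$. Simulating a greedy policy separates them on a region of volume about $q^{-k}$, but there are $\binom dk$ policies to simulate. Our main step, lemma 4.1, shows that these two obstacles never occur together: for any unconcentrated weighting of the candidates, one of the two kinds of comparison makes progress of order $q^{-k}$ per observation.

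We borrow several tools. The decomposition into spread families comes from work on sunflowers (Alweiss et al. (2021), Kupavskii & Zakharov (2024)). Identity (5) is related to the commutation argument of Goldenshluger & Lepski (2009). The weight update has the form used in Cesa-Bianchi et al. (2007). Recording heavy candidates resembles the noisy search of Emamjomeh-Zadeh et al. (2016), and the final majority rule is the device of Nemirovski & Yudin (1983).

Section 2 presents the model and the sampling assumption. Section 3 constructs candidate value functions and compares them in pairs. Section 4 gives the algorithm and its finite sample analysis. Section 5 derives the rates, and section 6 concludes.

## 2 Mathematical preliminaries

Throughout, $\|\cdot\|$ is the sup norm, $\lambda$ is Lebesgue measure, $\gamma\in(0,1)$ is the discount factor and $H=1/(1-\gamma)$. We fix integers $1\le k\le d$, an accuracy $\eta\in(0,1]$ and a confidence parameter $\delta\in(0,1/2]$.

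### 2.1 Markov decision process and post-decision state

From the post-decision state $Y_t\in[0,1]^d$, the system moves to a pre-decision state $X_{t+1}\sim P(Y_t,\cdot)$. A decision $u\in\mathcal U$ then earns $C(X_{t+1},u)\in[0,1]$ and produces $Y_{t+1}=S(X_{t+1},u)$. As in Ma & Powell (2010), $C$ and $S$ are known and $P$ is not. All spaces and maps are Borel, and policies are universally measurable.

Let $V^\pi(y)=\mathbb E_y\sum_{t\ge1}\gamma^{t-1}C(X_t,\pi(X_t))$ and $V^*=\sup_\pi V^\pi$. Define

$$Gf(x)=\sup_{u\in\mathcal U}\{C(x,u)+\gamma f(S(x,u))\},\qquad Mf(y)=\int P(y,dx)\,Gf(x),$$

and the residual $e_f(y,x)=f(y)-Gf(x)$. Then $V^*=MV^*$. Every bounded Borel $f$ has a *greedy policy* $\pi_f$ attaining the supremum in $Gf$ to within $\eta$ (Bertsekas & Shreve (1978), chapters 7 and 9). Evaluation of a fixed policy is the case in which $\mathcal U$ is a single point.

For $f,g$ with values in $[0,H]$, we have

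$$0\le Gf\le H,\qquad |e_f|\le H,\qquad \|Gf-Gg\|\le\gamma\|f-g\|. \tag{1}$$

If $\|f-V^*\|\le\epsilon$ with $\epsilon\ge\eta$, then

$$\|f-Mf\|\le2\epsilon,\qquad \|f-V^{\pi_f}\|\le H(\|f-Mf\|+\eta)\le3H\epsilon, \tag{2}$$

because $M$ and the Bellman operator of $\pi_f$ are $\gamma$-contractions.

### 2.2 Cells and local polynomials

Fix a degree $\ell\ge0$ and an integer $q_0\ge1$, and put $q=q_0\max\{1,\lceil28k\ell^2H\rceil\}$. Partition $[0,1]$ into $q_0$ equal coarse intervals, and refine these into $q$ equal fine intervals. For $J\subset\{1,\dots,d\}$, a *$J$-cell* is obtained by prescribing a fine interval for each coordinate in $J$. Its volume is $q^{-|J|}$.

For $|J|=k$, let $\mathcal P_J$ consist of the $[0,H]$-valued functions of $y_J$ that are polynomials of degree at most $\ell$ in each variable on every coarse box. Put

$$\omega_J=\min_{f\in\mathcal P_J}\|f-V^*\|.$$

Let $f\in\mathcal P_J$ and $g\in\mathcal P_{J'}$. By Markov's polynomial inequality, each partial derivative of $f-g$ is bounded by $2\ell^2q_0\|f-g\|$ inside a coarse box. At most $2k$ variables are involved, so

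$$\text{the oscillation of } f-g \text{ on any } (J\cup J')\text{-cell is at most } \|f-g\|/(7H). \tag{3}$$

### 2.3 Sampling along one trajectory

We are given a policy $\pi_0$ and an integer $\tau\ge1$. A *draw* follows $\pi_0$ for a number of steps uniformly distributed on $\{1,\dots,\tau\}$ and returns the post-decision state reached.

**Assumption 2.1 (Coverage at resolution $q$)** *There are $\rho\in(0,1]$ and $\kappa\ge1$ such that, from every starting state, the law of a draw dominates $\rho\mu$ for some measure $\mu$ satisfying*

$$\lambda(c)\le\mu(c)\le\kappa\lambda(c)\quad\text{for every } J\text{-cell } c \text{ with } |J|\le3k. \tag{4}$$

*The measure $\mu$ may depend on the starting state.*

**Remark:** A Doeblin minorization by Lebesgue measure, as in Zhao & Lai (2023), gives the assumption at every resolution with $\kappa=1$. It also holds if the marginal densities of any $3k$ or fewer coordinates of a draw are uniformly bounded above and away from zero. Thus $\rho$ need not deteriorate with $d$.

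The next lemma connects the assumption to the setting of Ma & Powell (2010). There, continuity of the dynamics makes the chain of a continuous policy, such as a constant one, weak Feller.

**Lemma 2.1 (Coverage for positive Harris chains)** *Suppose the chain under $\pi_0$ is weak Feller and positive Harris, with invariant probability at least $a\lambda$ for some $a>0$. For all large $m$, assumption 2.1 holds at every resolution $q\le m$ with $\tau=\lceil\log^2m\rceil$, $\rho=(\log m)^{-3}$ and $\kappa=1$.*

**Proof:** Let $P_0$ be the transition kernel of the chain. For a $\psi$-irreducible weak Feller chain such that the support of $\psi$ has nonempty interior, compact sets are petite, and the sampling distribution may be taken uniform (Meyn & Tweedie (1993), propositions 6.2.8 and 5.5.6). Hence, for some $n$, the kernel $Q=n^{-1}\sum_{i=1}^nP_0^i$ dominates a fixed measure of mass $\epsilon_0>0$ from every state.

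It follows that $Q^j(y,A)\ge a\lambda(A)-(1-\epsilon_0)^j$. Also $\sum_{i=1}^\tau P_0^i\ge Q^{\lfloor\tau/n\rfloor}$ for $\tau\ge n$. For large $m$, a draw therefore falls in each $\{1,\dots,d\}$-cell with probability at least $aq^{-d}/(2\tau)\ge\rho q^{-d}$. To obtain $\mu$, rescale the law of the draw to have mass $q^{-d}$ on each such cell. ∎

A *probe* with policy $\pi$ from the current state $y$ follows $\pi$ for an independent number of steps, equal to $t\ge1$ with probability $(1-\gamma)\gamma^{t-1}$. It returns the first pre-decision state $x$ and the number $R$, defined as $H$ times the last contribution. Thus $x\sim P(y,\cdot)$, $0\le R\le H$ and $\mathbb ER=V^\pi(y)$. Neither draws nor probes reset the system.

**Lemma 2.2 (Lower tail)** *If $\xi_1,\dots,\xi_T\in[0,1]$ are adapted and have conditional means at least $a$, then $\sum_t\xi_t\ge aT/2-\log(1/\delta)$ with probability at least $1-\delta$.*

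**Proof:** Since $e^{-\xi}\le1-\xi/2$ on $[0,1]$, we have $\mathbb Ee^{-\sum_t\xi_t}\le e^{-aT/2}$. Apply Markov's inequality. ∎

## 3 Kernel smoothing and pairwise comparison

We construct one candidate for each set of $k$ coordinates. Let

$$n_1=\lceil32H^4\eta^{-2}\log(2q^k/\delta)\rceil,\qquad T_1=\lceil2q^k(n_1+\log(q^k/\delta))/\rho\rceil.$$

Make $T_1$ draws $y_t$, each followed by one step of $\pi_0$, which reveals $x_t\sim P(y_t,\cdot)$. For $f\in\mathcal P_J$, average $e_f(y_t,x_t)$ over the first $n_1$ draws in each visited $J$-cell, or over all draws there if there are fewer. The *score* of $f$ is the largest absolute value of these averages. Let $f_J$ minimize the score over the compact set $\mathcal P_J$.

When $\ell=0$ and every cell is visited, the minimum is zero. In that case $f_J$ is the fixed point of the kernel-smoothed Bellman operator, with a box kernel that ignores the coordinates outside $J$.

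To compare candidates, we use random variables $Z$ computed from a probe, with $|Z|\le H$. We say that $Z$ *separates $f$ from $g$ with margin $z$ at accuracy $\epsilon$* if

$$\|f-V^*\|\le\epsilon\ \Rightarrow\ \mathbb EZ\ge z,\qquad \|g-V^*\|\le\epsilon\ \Rightarrow\ \mathbb EZ\le-z.$$

Then $-Z$ separates $g$ from $f$.

**Lemma 3.1 (Two kinds of comparison)** *Let $f\in\mathcal P_J$, $g\in\mathcal P_{J'}$, $\theta=\|f-g\|/(7H)>0$ and $\epsilon\ge\eta$. The following objects can be constructed without knowing $P$.*

*a. A $(J\cup J')$-cell $E$ and a sign $\sigma$ such that $\sigma(e_f-e_g)(y,x)\ge6\theta$ for all $y\in E$ and all $x$. From any $y\in E$, a probe with any policy separates $f$ from $g$ with margin $3\theta-2\epsilon$ at accuracy $\epsilon$.*

*b. An owner, which is $f$ or $g$, a cell $c$ in the owner's $k$ coordinates, and a union $A\subset c$ of $(J\cup J')$-cells with $\lambda(A)\ge q^{-k}/2$. From any $y\in A$, a probe with the owner's greedy policy separates $f$ from $g$ with margin $\theta/2-3H\epsilon$ at accuracy $\epsilon$.*

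**Proof:** Put $\Delta=f-g$ and $D=\|\Delta\|$, so that $D-\gamma D=7\theta$. Exchanging $f$ and $g$ if necessary, (3) gives a cell $E$ on which $\Delta\ge D-\theta$. By (1), $e_f-e_g\ge\Delta-\gamma D\ge6\theta$ there.

Suppose that $e_f(y,\cdot)-e_g(y,\cdot)\ge z$ at some $y$. Then $Z=-(e_f+e_g)/2$ satisfies

$$z/2-e_f\le Z\le-z/2-e_g.$$

By (2), it separates $f$ from $g$ with margin $z/2-2\epsilon$. This proves part a.

For part b, fix the intervals of the coordinates in $J\cap J'$ as in $E$. Let $s$ index the choices of intervals for $J\setminus J'$, and $t$ those for $J'\setminus J$. The value of $\Delta$ at the center of cell $(s,t)$ has the form $\Delta(s,t)=a(s)+b(t)$. Write $E=(s_0,t_0)$, and choose $s_1,t_1$ at which $a,b$ take median values. Then

$$D-\theta\le\Delta(s_0,t_0)=\Delta(s_0,t_1)-\Delta(s_1,t_1)+\Delta(s_1,t_0). \tag{5}$$

Hence one of three cases occurs.

(i) $\Delta(s_0,t_1)\ge2\theta$. By (3), $\Delta\ge\theta$ on the cells $(s_0,t)$ with $b(t)\ge b(t_1)$. These fill at least half of a $J$-cell. Let $f$ be the owner, and set $Z=R-(f(y)+g(y))/2$. If $\|f-V^*\|\le\epsilon$, then (2) gives $\mathbb EZ\ge\theta/2-3H\epsilon$. If $\|g-V^*\|\le\epsilon$, then $V^{\pi_f}\le V^*$ gives $\mathbb EZ\le\epsilon-\theta/2$.

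(ii) $\Delta(s_1,t_1)\le-2\theta$. Now $g-f\ge\theta$ on the cells $(s,t_1)$ with $a(s)\le a(s_1)$, which fill at least half of a $J'$-cell. Argue as in (i), with owner $g$.

(iii) $\Delta(s_1,t_0)\ge D-5\theta$. On the cells $(s,t_0)$ with $a(s)\ge a(s_1)$, we have $\Delta\ge D-6\theta$ and hence $e_f-e_g\ge\theta$. These cells fill at least half of a $J'$-cell. Let $g$ be the owner, and use $Z=-(e_f+e_g)/2$. ∎

**Lemma 3.2 (Accuracy on given coordinates)** *Under assumption 2.1, for each fixed $J$, we have $\|f_J-V^*\|\le\max\{\eta,8H\omega_J\}$ with probability at least $1-2\delta$.*

**Proof:** By lemma 2.2 and a union bound, every $J$-cell receives $n_1$ draws with probability at least $1-\delta$. At successive draws in a cell, the residuals $e_{V^*}$ are martingale differences with conditional range at most $H$. By the Azuma–Hoeffding inequality, their $q^k$ averages are all at most $\eta/(8H)$ in absolute value, outside a further event of probability $\delta$.

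Put $\eta'=\max\{\eta,8H\omega_J\}$, and let $\bar f$ attain $\omega_J$. Since $|e_{\bar f}-e_{V^*}|\le2\omega_J$, the score of $\bar f$ is at most $3\eta'/(8H)$, and so is that of $f_J$. Averaging the inequality of lemma 3.1.a over the draws used in its cell gives

$$\frac{6\|f_J-\bar f\|}{7H}\le\frac{6\eta'}{8H}.$$

Thus $\|f_J-V^*\|\le7\eta'/8+\omega_J\le\eta'$. ∎

## 4 On-policy selection of the coordinates

Let $\mathcal F$ be the indexed family of the $K=\binom dk$ candidates, and write $J_f$ for the coordinates of $f$. Call a candidate *accurate* if it is within $\eta$ of $V^*$. Put $r=500H^3\eta$. A *ball* is the set of candidates within distance $r$ of a given candidate.

The algorithm maintains positive weights $w_f$, with normalized values $p_f$. It updates them by letting groups of candidates bet against each other.

**Definition 4.1 (Wager and test)** *A wager consists of two disjoint nonempty sets $B,B'\subset\mathcal F$, a stake $\nu\ge0$, and a variable $Z$ computed from a probe, with $|Z|\le H$. We require $\mathbb EZ\ge2\eta$ if $B$ contains an accurate candidate, and $\mathbb EZ\le-2\eta$ if $B'$ does.*

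*Each member of $B$ has exposure $\nu/p(B)$ and gains its exposure times $Z-\eta$. Each member of $B'$ has exposure $\nu/p(B')$ and gains its exposure times $-Z-\eta$.*

*A test assigns to each state $y$ one policy and finitely many wagers, all settled by one probe from $y$ with that policy. The total exposure $u_f(y)$ of every candidate must be at most 1. We write $\zeta_f$ for the total gain of $f$, and $\Gamma(y)$ for the sum of the stakes.*

The definition gives $2\Gamma=\sum_fp_fu_f\le1$, and

$$|\zeta_f|\le2Hu_f,\qquad \sum_fp_f\zeta_f=-2\eta\Gamma,\qquad \mathbb E[\zeta_f\mid y]\ge\eta u_f\ \text{ for accurate } f. \tag{6}$$

Figure 1 shows the algorithm. Unlike classical policy iteration, its outer loop changes the policy being run by reweighting the candidates.

---

**Figure 1: On-policy kernel smoothing with coordinate selection**

**Step 0:** Initialization:

- **Step 0a.** Compute the candidates $f_J$ of section 3.
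- **Step 0b.** Set $w_f=1$ for all $f$, $\alpha=\eta/(8H^2)$ and $n=\lceil6\log_2(K/\delta)\rceil$.

**Step 1:** Repeat until $n$ votes have been recorded:

- **Step 1a.** If some ball has $p$-mass at least $3/4$, record its center as a vote and halve the weights in that ball.
- **Step 1b.** Otherwise, form the test of lemma 4.1. Make a draw $y$, probe with the policy assigned to $y$, and replace every $w_f$ by $w_f(1+\alpha\zeta_f)$.

**Step 2:** Let $\hat V$ be a vote within $2r$ of more than half of the votes, or any vote if there is none. Return $\hat V$ and $\hat\pi=\pi_{\hat V}$.

---

To see why a useful test should exist, consider equally weighted candidates on disjoint sets of coordinates. If there are fewer than $q^k$, their cells overlap little, so their policies can share one trajectory. If there are more, the small cells of lemma 3.1.a add up to volume about $q^{-k}$ for each candidate. The following lemma handles arbitrary weights and overlaps.

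**Lemma 4.1 (Existence of a productive test)** *Let $c_k=2^{-k}(160(k+1))^{-2}$. If every ball has $p$-mass less than $3/4$, there is a test, constructed without knowing $P$, such that every $\mu$ satisfying (4) has*

$$\int\Gamma\,d\mu\ge\frac{c_k}{\kappa q^k}.$$

**Proof:** We partition $\mathcal F$ into groups $F_1,F_2,\dots$ as follows. At stage $s$, choose a set of coordinates $I_s$, possibly empty, that maximizes

$$q^{|I|}\,p\{f\text{ not yet assigned}:J_f\supset I\}.$$

Let $F_s$ consist of the unassigned candidates with $J_f\supset I_s$, and put $a_s=p(F_s)$. Maximality gives, for every set of coordinates $I$,

$$p\Big\{f\in\bigcup_{t\ge s}F_t:J_f\supset I\Big\}\le a_s\,q^{|I_s|-|I|}. \tag{7}$$

Write $f\sim g$ if $f$ and $g$ lie in the same group and $\|f-g\|>10H\eta$. Define

$$\xi=\sum_s\sum_{f\in F_s}\frac{p_f}{a_s}\sum_{g\sim f}p_g .$$

*Case 1: $\xi\ge1/8$.* For $f\sim g$, let $E_{fg}=E_{gf}$ be the cell of lemma 3.1.a. At accuracy $\eta$, the margin there is at least $30\eta/7-2\eta\ge2\eta$. Hence $\{f\}$ may wager against $\{g\}$ on $E_{fg}$. For $f\in F_s$, put

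$$\phi_f(y)=\sum_{g\sim f}\frac{p_g}{a_s}\,\frac{\mathbf 1_{E_{fg}}(y)}{\lambda(E_{fg})}.$$

The set $E_{fg}\cap E_{fg'}$ is empty or a cell in at most $3k$ coordinates. Therefore (4) gives

$$\begin{aligned}
\frac1{\lambda(E_{fg})}\int_{E_{fg}}\phi_f\,d\mu
&\le\kappa q^k\sum_{g'\in F_s}\frac{p_{g'}}{a_s}\,q^{|(J_g\cap J_{g'})\setminus J_f|}\\
&\le\kappa q^k\sum_{I\subset J_g\setminus J_f}q^{|I|}\,\frac{p\{g'\in F_s:J_{g'}\supset I_s\cup I\}}{a_s}\ \le\ \kappa2^kq^k .
\end{aligned}$$

The last step uses (7) and the fact that $I$ is disjoint from $I_s\subset J_f$.

Let $N=\kappa2^{k+2}q^k$ and $E'_{fg}=E_{fg}\cap\{\phi_f\le N,\ \phi_g\le N\}$. By Markov's inequality, each of the two restrictions removes $\mu$-mass at most $\lambda(E_{fg})/4$. Hence $\mu(E'_{fg})\ge\lambda(E_{fg})/2$.

Use the policy $\pi_0$. For each unordered pair $f\sim g$, place a wager on $E'_{fg}$ with stake

$$\frac{p_fp_g}{a_sN\lambda(E_{fg})}.$$

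The exposure of $f$ is at most $\mathbf 1\{\phi_f\le N\}\phi_f/N\le1$, and

$$\int\Gamma\,d\mu\ge\frac{\xi}{4N}\ge\frac{c_k}{\kappa q^k}.$$

*Case 2: $\xi<1/8$.* Choose $g_s\in F_s$ to minimize $\sum_{g\sim g_s}p_g$, and put

$$B_s=\{g\in F_s:\|g-g_s\|\le10H\eta\},\qquad b_s=p(B_s).$$

Then $\sum_s(a_s-b_s)\le\xi$, so $\sum_sb_s>7/8$.

Call $s$ and $t$ *opposed* if $\|g_s-g_t\|>490H^3\eta$. For each unordered opposed pair, apply lemma 3.1.b to $g_s$ and $g_t$. This gives an owner, a cell of the owner, and a set $A_{st}$ with $\mu(A_{st})\ge q^{-k}/2$. If $B_s$ contains an accurate candidate, then $\|g_s-V^*\|\le11H\eta$, and likewise for $t$. The margin at this accuracy is at least $35H^2\eta-33H^2\eta\ge2\eta$. So $B_s$ may wager against $B_t$ on $A_{st}$, provided the owner's greedy policy is used.

The sets $B_t$ with $t$ not opposed to $s$ all lie in the ball around $g_s$. Those with $t$ opposed to $s$ therefore have total mass more than $1/8$. Let $o_s$ be the sum of $b_t$ over the pairs $\{s,t\}$ owned by $s$. Then

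$$\sum_sb_so_s\ge\frac12\cdot\frac78\cdot\frac18>\frac1{20}.$$

Since $o_s\le1$, the set $\mathcal S=\{s:o_s\ge1/40\}$ satisfies $\sum_{s\in\mathcal S}b_s\ge1/40$. Define the *load* of a cell of $g_s$ as the part of $o_s$ that comes from pairs assigned to that cell.

*Case 2a: for some $s\in\mathcal S$, every load is at most $b_s$.* Use $\pi_{g_s}$ everywhere. For every pair $\{s,t\}$ owned by $s$, stake $b_t$ on $A_{st}$. At any $y$, the stakes sum to at most the load of the cell containing $y$. All exposures are therefore at most 1, and

$$\int\Gamma\,d\mu\ge o_sq^{-k}/2\ge q^{-k}/80.$$

*Case 2b: every $s\in\mathcal S$ has a cell $c_s$ with load $L_s>b_s$.* Consider the following list of wagers for $s$: for each pair $\{s,t\}$ owned by $s$ and assigned to $c_s$, stake $b_sb_t/L_s$ on $A_{st}$. This list gives exposures at most 1. Its total stake $\Gamma_s$ satisfies

$$\Gamma_s\le b_s\mathbf 1_{c_s},\qquad \int\Gamma_s\,d\mu\ge b_sq^{-k}/2.$$

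At $y$, choose $s\in\mathcal S$ maximizing $\Gamma_s(y)$, and use its list and the policy $\pi_{g_s}$. Then $\Gamma=\max_s\Gamma_s$. It remains to control the overlap of the cells $c_s$.

There is $i\in\{0,\dots,k\}$ for which $\mathcal S'=\{s\in\mathcal S:|I_s|=i\}$ satisfies

$$\sum_{t\in\mathcal S'}\int\Gamma_t\,d\mu\ge\frac{q^{-k}}{80(k+1)}. \tag{8}$$

In the rest of the proof, $s$ and $t$ range over $\mathcal S'$. Let $n_t(y)$ count the $s\le t$ with $y\in c_s$. The cell $c_t$ restricts every coordinate of $I_t$, so

$$\mu(c_s\cap c_t)\le\kappa q^{-k}q^{-|I_t\setminus J_{g_s}|}.$$

Grouping the indices $t\ge s$ by $I=I_t\cap J_{g_s}$ and applying (7), we obtain

$$\begin{aligned}
\sum_t\int\Gamma_tn_t\,d\mu
&\le\sum_s\sum_{t\ge s}a_t\,\mu(c_s\cap c_t)\\
&\le\kappa q^{-k}\sum_s\sum_{I\subset J_{g_s}}q^{|I|-i}\,a_sq^{i-|I|}\ \le\ \kappa2^kq^{-k}.
\end{aligned}$$

Put $N'=160(k+1)\kappa2^k$. The regions $\{n_t>N'\}$ thus contribute at most $q^{-k}/(160(k+1))$ to the left side of (8). At each $y$, at most $N'$ indices $t$ have both $\Gamma_t(y)>0$ and $n_t(y)\le N'$. Hence

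$$N'\int\Gamma\,d\mu\ge\frac{q^{-k}}{160(k+1)},$$

which is the required bound. ∎

We now state the finite sample guarantee.

**Theorem 4.1 (Finite sample convergence)** *Suppose assumption 2.1 holds and $\min_{|J|=k}\omega_J\le\eta/(8H)$. With probability at least $1-5\delta$, the algorithm in figure 1 stops within*

$$C_0\,k^32^k\,\frac{\kappa(\tau+H)H^4}{\rho}\cdot\frac{q^k\log(dq/\delta)}{\eta^2} \tag{9}$$

*transitions, where $C_0$ is an absolute constant, and its output satisfies*

$$\|\hat V-V^*\|\le1501H^3\eta,\qquad \|V^{\hat\pi}-V^*\|\le6004H^4\eta.$$

**Proof:** By lemma 3.2, an accurate candidate $f^*$ exists with probability at least $1-2\delta$. Condition on step 0 and assume that it does.

By (6), $|\alpha\zeta_f|\le1/4$, so all weights stay positive. For $z\ge-1/2$ we have $(1+z)^{-1}\le1-z+2z^2$. Conditionally on the past and the draw, (6) therefore gives

$$\mathbb E(1+\alpha\zeta_{f^*})^{-1}\le1-\alpha\eta u_{f^*}+8\alpha^2H^2u_{f^*}^2\le1.$$

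The product of these reciprocals over successive tests is a nonnegative supermartingale. By Ville's inequality, it never exceeds $1/\delta$, with probability at least $1-\delta$. We work on this event.

A test multiplies the total weight by $1-2\alpha\eta\Gamma$. A vote multiplies it by at most $5/8$. Consider any time at which $j$ votes have been recorded, $j^*$ of their balls contained $f^*$, and the realized stakes sum to $\Sigma$. Then

$$\delta2^{-j^*}\le w_{f^*}\le\sum_fw_f\le K(5/8)^je^{-2\alpha\eta\Sigma}. \tag{10}$$

We first bound the running time. Since $j^*\le n$ and $\log_2(K/\delta)\le n/6$, inequality (10) gives $\Sigma<4H^2n/\eta^2$ at all times. By lemma 4.1 and assumption 2.1, the realized stake of each test has conditional mean at least $a=\rho c_k/(\kappa q^k)$. Apply lemma 2.2, extending the sequence of stakes by ones after termination. Outside an event of probability $\delta$, the number of tests is less than

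$$T_2=\Big\lceil\frac2a\Big(\frac{4H^2n}{\eta^2}+\log\frac1\delta\Big)\Big\rceil.$$

Each step of a probe is its last with probability $1/H$. By lemma 2.2 again, the probes take at most $\lceil2H(T_2+\log(1/\delta))\rceil$ steps in total, outside an event of probability $\delta$. The remaining steps number at most $(\tau+1)T_1+\tau T_2$. Since $K\le d^k$, this proves (9).

We next bound the error. At termination, (10) and $\log_2(8/5)>2/3$ give

$$j^*>2n/3-n/6=n/2.$$

So more than half of the votes are within $r$ of $f^*$, and each of these qualifies in step 2. Any qualifying vote is within $2r$ of one of them, because two majorities intersect. Hence $\|\hat V-V^*\|\le3r+\eta$. The bound for $\hat\pi$ follows from (2) and the triangle inequality. ∎

## 5 Rates of convergence

For $\beta,L>0$, call a function on $[0,1]^k$ *$(\beta,L)$-Hölder* if it has continuous partial derivatives of order $\ell=\lceil\beta\rceil-1$, and these are Hölder with exponent $\beta-\ell$ and constant $L$.

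Let $\mathfrak M_d$ be the class of problems in dimension $d$ with two properties. First, assumption 2.1 holds at every resolution with given constants $\tau,\rho,\kappa$. Second, $V^*$ is a $(\beta,L)$-Hölder function of some $k$ coordinates.

**Theorem 5.1 (Minimax rate of convergence in the mean)** *There are $c_1,c_2>0$, depending only on $k,\beta,L,\gamma,\tau,\rho,\kappa$, such that for all $d\ge k$ and $m\ge2$ with $\log(md)\le m$,*

$$c_1\Big(\frac{\log(md)}m\Big)^{\frac\beta{2\beta+k}}\le\inf\ \sup_{\mathfrak M_d}\mathbb E\|\hat V-V^*\|\le c_2\Big(\frac{\log(md)}m\Big)^{\frac\beta{2\beta+k}}.$$

*The infimum is over all algorithms that control one trajectory for $m$ transitions. The algorithm in figure 1 attains the upper bound, which also holds for its policy loss $\mathbb E\|V^{\hat\pi}-V^*\|$.*

**Proof:** We start with the upper bound. On the relevant coordinates $J$, Taylor expansion in each coarse box gives a piecewise polynomial $f$ with $\|f-V^*\|\le z$, where $z=O(q_0^{-\beta})$. The function $H(f+z)/(H+2z)$ lies in $\mathcal P_J$ and is within $2z$ of $V^*$. Thus, for every $\eta\le1$, we can arrange $\omega_J\le\eta/(8H)$ with $q=O(\eta^{-1/\beta})$.

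Take $\delta=1/m$ and $\eta=c_3(\log(md)/m)^{\beta/(2\beta+k)}$ with $c_3\ge1$. If $\eta>1$, the trivial error bound $H$ suffices. Otherwise $\log(dq/\delta)=O(\log(md))$, and (9) is at most $m$ when $c_3$ is large enough. Stop the algorithm at time $m$, returning $0$ and $\pi_0$ if it has not finished. By theorem 4.1, both expected errors are at most $6004H^4\eta+5H/m$.

The lower bound is the classical argument for regression (see Tsybakov (2009)). Let the pre-decision state be a pair $(b,y')$, with $C=b$ and $S=y'$ for every decision. Given $y$, let $y'$ be uniform, and let $b$ be an independent Bernoulli variable with mean $1/2+\varphi(y)$. Start at the origin. Assumption 2.1 holds with $\mu=\lambda$, and

$$V^*=\tfrac12+\varphi+\gamma H\Big(\tfrac12+\int\varphi\,d\lambda\Big).$$

Fix a smooth function $\psi\ge0$ with maximum 1 and support in $(0,1)^k$. Put

$$q=\big\lceil4k(m/\log(md))^{1/(2\beta+k)}\big\rceil,\qquad \epsilon=c_4q^{-\beta}.$$

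Consider the functions $\varphi(y)=\epsilon\psi(qy_J-z)$, for $|J|=k$ and $z\in\{0,\dots,q-1\}^k$. For small $c_4$, they all define problems in $\mathfrak M_d$. They have the same integral, and for any two of them there is a point where one equals $\epsilon$ and the other vanishes. Their value functions are therefore $\epsilon$-separated. Their number is

$$N=\binom dkq^k\ge\frac{dq}{k}\ge4(md)^{1/(4\beta+2k)},$$

where we used $x/\log x\ge\sqrt x$ for $x>1$.

The Kullback–Leibler divergence of the observations from those under $\varphi=0$ is at most $4m\epsilon^2q^{-k}\le4c_4^2\log(md)$. For small $c_4$, this is at most $\frac14\log N$. By Fano's inequality, every rule for identifying $\varphi$ has average error probability at least $1-\frac14-\frac{\log2}{\log N}\ge\frac14$. The minimax risk is therefore at least $\epsilon/8$. ∎

Finally, we return to positive Harris chains. The next result needs a lower bound on the invariant density of just one policy, and no upper bound.

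**Corollary 5.1 (Convergence in the mean for positive Harris chains)** *Fix a problem that satisfies the hypotheses of lemma 2.1. The algorithm can be tuned to a budget of $m$ transitions so that $\mathbb E\|\hat V-V^*\|$ and $\mathbb E\|V^{\hat\pi}-V^*\|$ have the following properties.*

*a. Both tend to 0 if $V^*$ is continuous.*

*b. Both are $O\big((\log^6m/m)^{\beta/(2\beta+k)}\big)$ if $V^*$ is a $(\beta,L)$-Hölder function of $k$ unknown coordinates.*

**Proof:** Use $\delta=1/m$ and the parameters of lemma 2.1, for which $\kappa(\tau+H)/\rho=O(\log^5m)$. Part b follows as in the upper bound of theorem 5.1.

For part a, take $k=d$, $\ell=0$, $q=\lceil\log m\rceil$ and $\eta=1/\log m$. There is one candidate, so step 1 uses no transitions, and step 0 fits within the budget for large $m$. Uniform continuity gives $\omega_J\to0$. The claim follows from lemma 3.2 and (2). ∎

## 6 Conclusion

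We have strengthened convergence in the mean for kernel-based on-policy learning to an exact minimax rate. The exponent contains only the number of coordinates on which the optimal value function depends, and the ambient dimension enters through a logarithm.

Three limitations suggest further work. The dependence on $1/(1-\gamma)$ is polynomial, but we do not claim that it is optimal. The tuning in theorem 5.1 uses $k$, $\beta$, $L$ and the coverage constants. Finally, the guarantee concerns observations rather than computation: the algorithm enumerates $\binom dk$ candidates and needs a solver for the greedy decisions and, when $\ell\ge1$, for the polynomial fits. We also leave open whether a similar result holds for an unknown linear subspace in place of a set of coordinates.
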